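# Pose-Inertial Fusion in Closed Loop with the Pose Estimator: A Convergence Criterion and a Speed Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies pose-inertial fusion when the pose is computed from the observer's own prediction, as happens when that prediction deskews a LiDAR scan and warm starts its registration. We assume bounded speed, angular rate, and gyroscope bias, an IMU that is exact up to constant biases, and a memoryless front end whose innovation is at most proportional to the estimation error. We show that the loop can be made robustly and globally exponentially convergent if and only if every uncorrected error produces a proportional innovation within a fixed number of scans. If deskewing can hide a pose error of at most $\tau$ times the twist error, this holds whenever $(\tau+T)\Omega<1$, where $T$ is the scan period and $\Omega$ is an explicit bandwidth of the motion. The result covers warm-started registration to a fixed map with unknown correspondences, provided undistorted scans determine the pose with a uniform margin and the final residual is reported. The constant 1 cannot be increased for any algorithm, even one given the raw data. The general observer is a costly search. When the returned pose is itself accurate to $\tau$ times the twist error, a constant-gain hierarchical observer suffices, with a smaller absolute constant in place of 1.

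## I. INTRODUCTION

A common navigation architecture splits state estimation between a front end, which registers sensor data to a map, and a fuser, which combines the resulting pose with an inertial measurement unit (IMU). Lopez [1] proposed a hierarchical observer for the fuser, analyzed it with exact pose measurements, and suggested returning its estimate to the front end as a prior. LiDAR-inertial systems depend on this return path [2], [3]. The predicted motion is used to remove the distortion of each scan (deskewing), and the predicted pose initializes the registration. The usual convergence argument is then circular. In [2], accurate deskewing is justified by convergence of the observer, which is guaranteed only if registration is accurate. This article determines when the closed loop can be made to converge.

The difficulty is that the measurement error is a function of the estimation error. A wrong velocity warps the scan and tilts the registered pose, and the tilt returns to the velocity through gravity. Orientation and translation therefore no longer form a cascade. Registration may also stop at a local minimum. Existing guarantees, including those for hybrid observers [4], intermittent measurements [5], and the invariant extended Kalman filter [6], use a known measurement model that does not depend on the estimate. Residual distortion has been reduced algorithmically [7], [8], deterministic protection levels have been computed for LiDAR-inertial odometry [9], and identifiability under measurement delay has been studied [10]. To our knowledge, neither a global convergence theorem nor a fundamental limit is known for the loop itself.

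The main contribution is an exact criterion for the loop under the model of Section II, which has bounded motion, constant biases, and a memoryless front end. A convergent fuser exists if and only if wrong predictions uniformly reveal themselves in the size of the innovation (Theorem 1). The direction of the innovation is irrelevant. We then show that inertial errors of any size are band-limited in mean square, which turns the criterion into an explicit speed limit (Theorem 2). Its constant is optimal in the worst case (Theorem 3 and Proposition 2). For front ends that return an accurate pose, a modified hierarchical observer reaches the limit up to an absolute factor (Theorem 4). The proofs borrow shrinking grids from entropy-based estimation [11], the separating-ring argument for doubling metrics [12, Sec. 2.3], and the integration by parts behind the Hardy–Littlewood–Pólya derivative inequalities [13].

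*Notation:* The Euclidean norm is $|\cdot|$. On $3\times3$ matrices it denotes the Frobenius norm divided by $\sqrt2$. With $[a]_\times b=a\times b$ and rotations $Q,Q'$, it agrees with the operator norm on $Q-I$ and $Q[a]_\times Q'$. The vector of the skew-symmetric part of $M$ is $\mathrm{vex}(M)$, so $|\mathrm{vex}(M)|\le|M|$. The standard basis is $e_1,e_2,e_3$. A pose $X=(p,R)$ acts by $Xz=p+Rz$. The letter $C$ denotes constants that may change from line to line.

## II. PROBLEM FORMULATION & BACKGROUND

We use the kinematics of [1],

$$\dot p=v,\quad \dot v=R(a_m-b_a)-g,\quad \dot R=R[\omega_m-b_g]_\times,\quad \dot b_a=\dot b_g=0, \tag{1}$$

where $g=\bar g e_3$ and the IMU signals $a_m,\omega_m$ are locally integrable. The gyroscope bias lies in a known closed ball $\mathcal B$ of diameter $B>0$. The state $x=(p,R,v,b_a,b_g)$ thus belongs to
$$\mathcal X=\mathbb R^3\times SO(3)\times\mathbb R^3\times\mathbb R^3\times\mathcal B\subset\mathbb R^{21}.$$

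A *motion* is a solution of (1) with $|v|\le V$ and $|\omega|\le\bar\omega$, where $\omega=\omega_m-b_g$ and $V,\bar\omega>0$ are known. A *prediction* $\hat x$ is any solution in $\mathcal X$ driven by the same IMU signals. It need not obey these two bounds. Its error is $\rho=|\hat x-x|$.

Scan $k$ occupies $I_k=[kT,(k+1)T]$ and has midpoint $t_k$. A *front end* is an arbitrary rule that assigns an innovation vector $y_k$ to the index $k$, the motion, and the prediction used on $I_k$. It may be defined only on some set of motions, such as those staying in a mapped region. In that case "every motion" refers to this set. The rule need not be continuous or known. We assume only that, for some constant $L$,

$$|y_k|\le L\,\rho(kT). \tag{2}$$

A *fuser* is a deterministic causal algorithm started at any time $jT$ from any guess in $\mathcal X$. It propagates $\hat x$ by (1) during each scan. At the end of the scan it receives $y_k+n_k$, where $n_k$ is arbitrary noise, and may reset $\hat x$. Like any innovation-driven filter, it makes no reset as long as everything it has received is zero.

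**Definition 1.** A fuser is *convergent* if there are $M,\alpha>0$ such that, for every motion, start time, initial guess, and noise sequence,

$$\rho(t)\le M\Big(e^{-\alpha(t-jT)}\rho(jT)+\max_{jT\le kT\le t}e^{-\alpha(t-kT)}|n_k|\Big),\qquad t\ge jT. \tag{3}$$

**Definition 2.** A front end is *revealing* if there are $N\in\mathbb N$ and $c>0$ such that, for every motion, every $j$, and every prediction run without resets,

$$\max_{j\le k<j+N}|y_k|\ge c\,\rho(jT). \tag{4}$$

To quantify deskewing, fix any length $\ell>0$ and define the pose distance and the twist error by

$$d(\hat X,X)^2=|\hat p-p|^2+\ell^2|\hat R-R|^2,\qquad \eta^2=|\hat R^\top\hat v-R^\top v|^2+\ell^2|\hat b_g-b_g|^2 .$$

Let $d_k=d(\hat X(t_k),X(t_k))$ and $\eta_k=\max_{I_k}\eta$. Scan $k$ is deskewed exactly when $\eta_k=0$.

**Definition 3.** A front end has *sensitivity* $\tau\ge0$ if, for some constant $L'>0$, it always satisfies

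$$d_k\le L'|y_k|+\tau\eta_k. \tag{5}$$

It is a *pose front end* of sensitivity $\tau$ if $y_k=Y_k-\hat X(t_k)$ for a pose $Y_k$ with $d(Y_k,X(t_k))\le\tau\eta_k$.

A pose front end satisfies (5) and, by Lemma 1 below, also (2). Exact pose measurements correspond to $\tau=0$. Section IV computes $\tau$ for scan matching. The sensitivity has units of time and will be compared with the *bandwidth*

$$\Omega=W+\frac{4V}{\ell}+\Big(\frac{2\bar gW}{\ell}\Big)^{1/3},\qquad W=\bar\omega+B. \tag{6}$$

The analysis uses the error coordinates

$$\tilde p=\hat p-p,\quad E=\hat RR^\top,\quad \vartheta=|E-I|,\quad \nu=\hat v-Ev,$$
$$\delta=b_g-\hat b_g,\quad \beta=b_a-\hat b_a,\quad \zeta=\hat R\beta+(E-I)g.$$

In these coordinates $d^2=|\tilde p|^2+\ell^2\vartheta^2$ and $\eta^2=|\nu|^2+\ell^2|\delta|^2$. Since $|v|\le V$, the error $\rho$ is equivalent, up to constant factors, to $|\tilde p|+\vartheta+|\nu|+|\beta|+|\delta|$. The same holds with $\zeta$ in place of $\beta$.

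**Lemma 1.** *Every motion and prediction satisfy*

$$\dot{\tilde p}=\nu+(E-I)v,\qquad \dot\nu=\zeta-\dot Ev,\qquad \dot E=\hat R[\delta]_\times R^\top, \tag{7}$$
$$|\ddot E|\le W|\delta|,\qquad |\dot\zeta|\le W|\zeta|+\bar gW\vartheta+\bar g|\delta|. \tag{8}$$

*Moreover, $\rho(t)\le\Gamma(|t-s|)\rho(s)$ for all $s,t$, where $\Gamma(t)=C(1+t)^3$ and $C\ge1$ depends only on $V$ and $\bar g$.*

*Proof.* The predicted angular rate is $\hat\omega=\omega+\delta$, so $|\hat\omega|\le W$. Differentiation gives (7) and
$$\ddot E=\hat R\big([\omega\times\delta]_\times+[\delta]_\times^2\big)R^\top,\qquad \dot\zeta=\hat R(\hat\omega\times\beta)+\dot Eg.$$
With $|\delta|\le B$ and $|\beta|\le|\zeta|+\bar g\vartheta$, these give (8). Finally, $\beta$ and $\delta$ are constant, and
$$|\dot\vartheta|\le|\delta|,\qquad |\dot\nu|\le|\beta|+\bar g\vartheta+V|\delta|,\qquad |\dot{\tilde p}|\le|\nu|+V\vartheta.$$
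Three successive integrations, in either time direction, give the last claim. ∎

## III. CLOSED-LOOP CONVERGENCE

### A. Overview

We first show that a convergent fuser exists exactly for revealing front ends. The only property of (1) that matters for this step is the polynomial growth in Lemma 1. We then use (7) and (8) to determine which sensitivities force a front end to be revealing. The section ends with an observer of low complexity.

### B. Convergence Criterion

Conditions (2) and (4) let a fuser measure its error only up to a constant factor, and they say nothing about direction. The next lemma, a variant of the ring argument in [12], shows that one such measurement can still eliminate a fixed fraction of any finite set of hypotheses.

**Lemma 2.** *For each $A\ge1$ there is $\kappa\in(0,1)$ with the following property. Every finite nonempty $\mathcal Z\subset\mathbb R^{21}$ contains a point $z$ such that each shell $\{z':a\le|z'-z|\le Aa\}$, $a>0$, contains at most $(1-\kappa)\#\mathcal Z$ points of $\mathcal Z$.*

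*Proof.* Choose $m$ so that a ball of radius $A$ is covered by $m$ sets of diameter less than 1, and put $\kappa=1/(m+1)$. Among closed balls that are centered in $\mathcal Z$ and contain at least $\kappa\#\mathcal Z$ of its points, take one of least radius $s\ge0$. Let $z$ be its center.

If $a>s$, the shell misses this ball and the claim follows. If $a\le s$, the shell is covered by $m$ sets of diameter less than $s$. By minimality of $s$, each contains fewer than $\kappa\#\mathcal Z$ points. Since $m\kappa=1-\kappa$, the claim follows again. ∎

**Theorem 1.** *A front end satisfying (2) admits a convergent fuser if and only if it is revealing. The fuser can be chosen to use only the magnitudes $|y_k+n_k|$ of what it receives, and to depend on the front end only through $N$, $c$, and $L$.*

*Proof. Necessity.* Suppose a fuser satisfies (3). Choose $N$ with $Me^{-\alpha NT}\le1/(2\Gamma(NT))$. Take any motion and prediction, and start the fuser at $\hat x(jT)$. Let $n_k=-y_k$ for $j\le k<j+N$ and $n_k=0$ afterwards. The fuser receives zeros on these scans, so it follows the prediction. Lemma 1 and (3) give
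$$\frac{\rho(jT)}{\Gamma(NT)}\le\rho((j+N)T)\le\frac{\rho(jT)}{2\Gamma(NT)}+M\max_{j\le k<j+N}|y_k|,$$
which implies (4).

*Sufficiency.* To *test* a point $z\in\mathcal X$ at a scan boundary $s$, set $\hat x(s)=z$, run $N$ scans without resets, and record the score $S=c^{-1}\max|y_k+n_k|$. Put $\Gamma_1=\Gamma(NT)$ and $K=\max\{1,L\Gamma_1/c\}$. By (2), (4), and Lemma 1,

$$|z-x(s)|-\bar n\le S\le K|z-x(s)|+\bar n, \tag{9}$$

whenever $|n_k|\le c\,\bar n$ during the test.

Let $h=1/(20K^2\Gamma_1)$, and take $\kappa$ from Lemma 2 with $A=4K$. Because $\Gamma$ is a polynomial, there is an integer $m$ such that

$$(1-\kappa)^m(1+4\Gamma_*/h)^{21}<1,\qquad\text{where }\Gamma_*=\Gamma((m+1)NT). \tag{10}$$

The fuser repeats the following *epoch*.

1. Test the current estimate $z_0$ and call its score $S_0$. If $S_0=0$, end the epoch.
2. Choose a maximal $(hS_0/\Gamma_*)$-separated subset $\mathcal Z$ of $\{z\in\mathcal X:|z-z_0|\le2S_0\}$. Regard its points as states at the start of the epoch and propagate them by (1).
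3. Do the following at most $m$ times. Test the point $z$ that Lemma 2 selects from the current $\mathcal Z$. If $S\le4KhS_0$, end the epoch. Otherwise keep only those $z'\in\mathcal Z$ for which $S/(2K)\le|z'-z|\le2S$ at the start of this test. If none remain, end the epoch.

The prediction last tested is carried into the next epoch.

Let $\rho_0$ and $\rho_1$ be the errors at the start and end of an epoch, and let $\bar n=c^{-1}\max|n_k|$ over the epoch. Every prediction used in the epoch starts within $2S_0$ of $z_0$. Hence, throughout the epoch,

$$\rho\le\Gamma_*(\rho_0+2S_0). \tag{11}$$

Suppose first that $\bar n>hS_0$. Then (9) gives $\rho_0\le(1+1/h)\bar n$, and (11) gives $\rho_1\le C\bar n$.

Suppose instead that $\bar n\le hS_0$. Then (9) gives $\rho_0\le2S_0$ and $S_0\le2K\rho_0$. If $S_0=0$, then $\rho_1=0$. Otherwise some $z^*\in\mathcal Z$ starts within $hS_0/\Gamma_*$ of the true state, so it stays within $hS_0$ of it during the epoch. By (9), every test in step 3 satisfies
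$$|z^*-z|-2hS_0\le S\le K|z^*-z|+2KhS_0.$$
When $S>4KhS_0$, this implies $S/(2K)\le|z^*-z|\le2S$. Thus $z^*$ is never deleted.

A volume comparison shows that initially $\#\mathcal Z\le(1+4\Gamma_*/h)^{21}$. Each deletion step multiplies $\#\mathcal Z$ by at most $1-\kappa$, so by (10), $m$ such steps would empty $\mathcal Z$. The epoch must therefore end with a test for which $S\le4KhS_0$. By (9) and Lemma 1,
$$\rho_1\le5K\Gamma_1hS_0=S_0/(4K)\le\rho_0/2.$$

In both cases $\rho_1\le\rho_0/2+C\bar n$. Each epoch lasts between $N$ and $(m+1)N$ scans. During its first test $\rho\le\Gamma_1\rho_0$. Afterwards (11) applies, with $S_0$ bounded through (9) by $\rho_0$ and the noise of the first test. Iterating over epochs gives (3). No reset occurs while all received values are zero, so the algorithm is a fuser. ∎

*Remark 1.* The equivalence can fail when errors grow exponentially. Consider $x_{k+1}=8x_k$ with the logarithmic quantizer (cf. [14]) $y=\operatorname{sgn}(u)2^{\lfloor\log_2|u|\rfloor}$, where $u=x-\hat x$. It satisfies $|u|/2\le|y|\le|u|$. Whatever $\hat x$ is, any interval of candidate states has a subinterval of one eighth of its length on which $y$ is constant. The dynamics restore the original length, so no fuser is convergent.

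### C. Speed Limit

By (5), a wrong prediction can go unnoticed only while its pose error is at most about $\tau$ times its twist error. The next proof shows that over long windows the twist error is at most $\Omega$ times the pose error in root mean square. This is an analogue of Bernstein's inequality for band-limited signals, and it involves no linearization.

**Theorem 2.** *If*
$$(\tau+T)\,\Omega<1, \tag{12}$$
*then every front end of sensitivity $\tau$ is revealing. For given $L$ and $L'$, a single fuser is convergent with every front end satisfying (2) and (5).*

*Proof.* By Theorem 1 it suffices to find $N$ and $c$ that work for all these front ends. Choose the unit of length so that $\ell=1$. Put $\gamma=(2\bar gW)^{1/3}$, so that $\Omega=W+4V+\gamma$.

Suppose no such $N$ and $c$ exist. Then for each $n\in\mathbb N$ there are a motion, a prediction with $\rho\ne0$, and a window of $2n$ scans, which we shift to $[-nT,nT]$, on which

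$$d_k\le\tau\eta_k+n^{-4}\rho(-nT). \tag{13}$$

*Step 1: weighted norms.* Define
$$\langle f_1,f_2\rangle=\frac1{Z_n}\int_{-nT}^{nT}f_1\cdot f_2\;e^{-|t|/\sqrt n}\,dt,$$
with associated norm $\|\cdot\|$, where $Z_n$ is chosen so that $\|\rho\|=1$. Lemma 1 gives $Z_n\ge\rho(0)^2/C$ and $\rho(\pm nT)\le Cn^3\rho(0)$. Consequently the last term of (13) has norm $O(n^{-3/4})$.

Let $f_1,f_2$ be absolutely continuous and bounded pointwise by $C\rho$. Integration by parts gives

$$\langle\dot f_1,f_2\rangle=-\langle f_1,\dot f_2\rangle+o(1). \tag{14}$$

Indeed, the boundary terms are $O(n^6e^{-T\sqrt n})$ and the derivative of the weight contributes $O(n^{-1/2})$.

Every function whose norm appears below is bounded pointwise by $C\rho$. We pass to a subsequence along which these finitely many norms converge, and from now on $\|\cdot\|$ denotes the limit. Let $D^2=\|\tilde p\|^2+\|\vartheta\|^2$.

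*Step 2: the bandwidth inequality.* Apply (14) to $E-I$ and $\dot E$. By (8) and $|\dot E|=|\delta|$, we get $\|\delta\|^2\le W\|\vartheta\|\|\delta\|$. Hence

$$\|\delta\|\le W\|\vartheta\|,\qquad\|\dot\zeta\|\le W\|\zeta\|+\gamma^3D. \tag{15}$$

Next use $\zeta=\dot\nu+\dot Ev$ and apply (14) to $\nu$ and $\zeta$:
$$\|\zeta\|^2\le\|\nu\|\big(W\|\zeta\|+\gamma^3D\big)+VWD\|\zeta\|.$$
For nonnegative numbers, $z^2\le az+b$ implies $z\le a+\sqrt b$. Therefore

$$\|\dot\nu\|\le\|\zeta\|+VWD\le W\|\nu\|+2VWD+(\gamma^3D\|\nu\|)^{1/2}. \tag{16}$$

Finally use $\nu=\dot{\tilde p}-(E-I)v$ and apply (14) to $\tilde p$ and $\nu$:
$$\|\nu\|^2\le\|\tilde p\|\|\dot\nu\|+VD\|\nu\|.$$
If $\|\nu\|>\max\{W\|\tilde p\|,\gamma D\}$, then (16) gives $\|\tilde p\|\|\dot\nu\|\le(W\|\tilde p\|+2VD+\gamma D)\|\nu\|$, and so
$$\|\nu\|\le W\|\tilde p\|+(3V+\gamma)D.$$
This bound is trivially true in the remaining case. Combining it with (15), (16), and (7) yields

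$$\|\eta\|\le(\Omega-V)D,\qquad\|\dot\nu\|\le\Omega^2D,\qquad\|(\dot{\tilde p},\dot E)\|\le\Omega D. \tag{17}$$

If $D$ were zero, then $\|\delta\|$, $\|\nu\|$, and $\|\zeta\|$ would vanish too, contradicting $\|\rho\|=1$. Thus $D>0$.

*Step 3: sampling.* For an absolutely continuous $f$ with mean $\bar f$ on $I_k$, the Cauchy–Schwarz inequality gives
$$\int_{I_k}|f-f(t_k)|^2\le\frac{T^2}{8}\int_{I_k}|\dot f|^2,\qquad\max_{I_k}|f-\bar f|^2\le\frac T3\int_{I_k}|\dot f|^2.$$
Apply the first bound to $(\tilde p,E-I)$ and the second to $(\nu,\delta)$. Regard $d_k$ and $\eta_k$ as step functions. The weight varies by a factor $1+o(1)$ on each scan, so (17) gives
$$\|d_k\|\ge(1-T\Omega/\sqrt8)D,\qquad\|\eta_k\|\le\Omega(1+T\Omega/\sqrt3)D.$$
By (13), $\|d_k\|\le\tau\|\eta_k\|$. Dividing by $D$ and using $\tau\Omega<1$, we obtain
$$1\le\tau\Omega+\big(1/\sqrt8+1/\sqrt3\big)T\Omega\le(\tau+T)\Omega,$$
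which contradicts (12). ∎

Each of the three terms in (6) corresponds to an actual obstruction.

**Theorem 3.** *Suppose that at least one of*
$$\tau\bar\omega\ge1,\qquad\tau V/\ell\ge\pi/2,\qquad\tau^3\bar g\bar\omega/\ell\ge3 \tag{18}$$
*holds. Then there are a pose front end of sensitivity $\tau$ and two motions with different biases that produce the same IMU signals and, for every prediction, the same innovations. No estimator using these data converges on both motions, even without noise. If $B\le\bar\omega$, this applies whenever $\tau\Omega\ge11$.*

*Proof.* Consider motions $x_1,x_2$ with the same IMU signals, and form the errors of $x_2$ relative to $x_1$. Let $\theta\in[0,\pi]$ be the angle of $E$, so that $\vartheta=2\sin(\theta/2)$. It suffices to find such a pair, with different biases, for which

$$(|\tilde p|^2+\ell^2\theta^2)^{1/2}\le\tau\eta\quad\text{at all times}. \tag{19}$$

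To see this, note that the left side is the $d$-length of a curve of poses from $X_1$ to $X_2$. The twist error obeys the triangle inequality. So for any prediction, this length at $t_k$ is at most $\tau\eta_k^{(1)}+\tau\eta_k^{(2)}$, where $\eta_k^{(i)}$ is measured against $x_i$. Some $Y_k$ on the curve therefore lies within $\tau\eta_k^{(i)}$ of $X_i(t_k)$ for both $i$. Let the front end return this pose on these two motions and the exact pose on all others.

*Spinning, for $\tau\bar\omega\ge1$.* Take $R_1=R_2=R=\exp(\bar\omega t[e_3]_\times)$, $p_1=0$, and $p_2=\varrho Re_1$ with $0<\varrho\le V/\bar\omega$. The IMU signals agree when $b_{a,2}=b_{a,1}+\varrho\bar\omega^2e_1$. Here $|\tilde p|=\varrho$, $\theta=0$, and $\eta=\varrho\bar\omega$, so (19) holds.

*Straight flight, for $\tau V/\ell\ge\pi/2$.* Take $p_1=p_2=Vte_1$, $R_1=I$, and $R_2=\exp(\epsilon t[e_3]_\times)$ with $0<\epsilon\le\min\{B,\bar\omega\}$. The IMU signals agree when $b_{g,2}=b_{g,1}-\epsilon e_3$. Here $\tilde p=0$ and $\eta\ge V\vartheta\ge2V\theta/\pi$, so (19) holds.

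*Coning, for $\tau^3\bar g\bar\omega/\ell\ge3$.* We may assume $\tau\bar\omega<1$. Put $\varpi=\sqrt2/\tau$ and $\chi=\arcsin(\bar\omega/\varpi)$. Let $E$ be a constant rotation by a small angle $\theta$ about a horizontal axis, and write $(I-E)g=\bar g\vartheta u$ with $|u|=1$. Let $f(t)\perp u$ be a unit vector turning at the constant rate $\varpi$. The unit vector $w=u\cos\chi+f\sin\chi$ then has speed $\bar\omega$.

Define $R_2$ by $\dot R_2=[w\times\dot w]_\times R_2$ and $R_2(0)=I$. It turns at rate $\bar\omega$ and satisfies $R_2(t)w(0)=w(t)$. Set $R_1=E^\top R_2$, $p_1=0$, and $\beta=\bar g\vartheta\,w(0)/\cos\chi$. By (7), the IMU signals agree if $\ddot p_2=\zeta=\bar g\vartheta\tan\chi\,f$, so we take $p_2=-\bar g\vartheta\tan\chi\,f/\varpi^2$. Then $\tau\eta=\sqrt2\,|p_2|$ and
$$|p_2|\ge\bar g\vartheta\bar\omega\tau^3/\sqrt8\ge3\ell\vartheta/\sqrt8.$$
For small $\theta$ we have $|p_2|\ge\ell\theta$ and $|\dot p_2|\le V$, so (19) holds.

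Finally, if $B\le\bar\omega$ and all conditions in (18) fail, then $\tau\Omega<2+2\pi+12^{1/3}<11$. ∎

### D. Hierarchical Observer

The fuser of Theorem 1 carries far too many hypotheses for practical use. For pose front ends, an observer with the hierarchical structure of [1] is enough when (12) holds with a smaller constant.

Let $H$ be a positive multiple of $T$, and let $J=\lceil1+\bar gH^2/\ell\rceil$. Updates take place at the scan midpoints $s_j=s_0+jH$, beginning with the first scan. Each update is computed at the end of its scan and propagated forward by (1). Let $(p_y,R_y)$ be a pose nearest in $d$ to the received value $\hat X(t_k)+y_k+n_k$, and let $p_e=p_y-\hat p$. At every update, set

$$\begin{aligned}
\hat R^+&=R_y, & \hat v^+&=R_y\hat R^\top\Big(\hat v+\frac{3}{2H}p_e\Big),\\
\hat p^+&=p_y, & \hat b_a^+&=\hat b_a-\frac1{H^2}\hat R^\top p_e+(\hat R-R_y)^\top g.
\end{aligned} \tag{20}$$

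An auxiliary attitude $\check R$ starts from $R_y$ at $s_0$ and integrates $\omega_m-\hat b_g$. At $j=J,2J,\dots$, also set

$$\hat b_g^+=\Pi_{\mathcal B}\Big(\hat b_g-\frac1{JH}\mathrm{vex}(\check R^\top R_y)\Big),\qquad\check R^+=R_y, \tag{21}$$

where $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$.

The terms in $p_e$ and $\mathrm{vex}$ have the form used in [1], [2]. Two features deal with the loop. First, updates are spaced widely compared with $\tau$. Second, an attitude correction by itself changes neither $\hat R^\top\hat v$ nor $\hat b_a+\hat R^\top g$. A badly tilted pose therefore only rotates $\nu$ and $\zeta$, without enlarging them.

**Theorem 4.** *There is an absolute constant $\varepsilon\in(0,1)$ with the following property. Suppose $(\tau+T)\Omega\le\varepsilon^2$, and let $H$ be the least positive multiple of $T$ with $H\ge\tau/\varepsilon$. Then (20)–(21) is convergent, with $\alpha=\ln(3/2)/(JH)$, for every pose front end of sensitivity $\tau$.*

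*Proof.* We have $H\le(\tau+T)/\varepsilon$, so $H\Omega\le\varepsilon$. Choose units in which $H=\ell=1$. Then $\tau,W,V,\bar gW\le\varepsilon$ and $JW\le3\varepsilon$. Until the last paragraph of the proof, all constants are absolute. Just after update $j$, define
$$P_j=d(\hat X,X),\quad\Delta_j=J|\delta|,\quad F_j=|\zeta-2\nu|+|\zeta|,\quad U_j=P_j+\Delta_j+F_j.$$

*Pose.* Both $|\delta|$ and $\bar g|\delta|$ are at most $\Delta_j$. By (7) and (8), the prediction issued from update $j$ satisfies

$$|\dot\vartheta|\le\Delta_j,\quad|\dot{\tilde p}-\nu|\le\varepsilon\vartheta,\quad|\dot\nu-\zeta|\le\Delta_j,\quad|\dot\zeta|\le\varepsilon(|\zeta|+\vartheta)+\Delta_j. \tag{22}$$

By Grönwall's inequality, $|\tilde p|,\vartheta,|\nu|,|\zeta|\le CU_j$ on $[s_j,s_j+3/2]$. This interval contains the scan used for the next update. Hence

$$P_{j+1}\le C\varepsilon U_j+w_{j+1}, \tag{23}$$

where $w_{j+1}$ is twice the size of that scan's noise, measured in the norm that defines $d$.

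*Velocity and accelerometer bias.* Let $\nu_j,\zeta_j$ be the values just after update $j$. Integrating (22) shows that, just before update $j+1$,
$$\nu\simeq\nu_j+\zeta_j,\qquad\zeta\simeq\zeta_j,\qquad p_e\simeq-\nu_j-\tfrac12\zeta_j,$$
where $\simeq$ allows an error of at most $C(\varepsilon U_j+\Delta_j+P_j+P_{j+1})$.

Put $Q=R_y\hat R^\top$. Since $\hat R^\top\zeta=(b_a+R^\top g)-(\hat b_a+\hat R^\top g)$, the update (20) gives exactly
$$\nu^+=Q\big(\nu+\tfrac32p_e\big),\qquad\zeta^+=Q(\zeta+p_e).$$
Thus $\nu_{j+1}\simeq\frac14Q(\zeta_j-2\nu_j)$ and $\zeta_{j+1}\simeq\frac12Q(\zeta_j-2\nu_j)$, and so

$$F_{j+1}\le\tfrac12F_j+C(\varepsilon U_j+\Delta_j+P_j+P_{j+1}). \tag{24}$$

*Gyroscope bias.* Let $j$ be a multiple of $J$. On $[s_j,s_{j+J}]$, the matrix $Z=\check R^\top R-I$ satisfies
$$\dot Z=-[\delta]_\times-[\hat\omega]_\times Z+Z[\omega]_\times,\qquad|Z(s_j)|\le P_j.$$
As with $\vartheta$, the norm $|Z|$ grows at rate at most $|\delta|$, so $|Z|\le P_j+\Delta_j$. Therefore
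$$\big|Z(s_{j+J})+J[\delta]_\times\big|\le P_j+2JW(P_j+\Delta_j).$$
The projection does not increase the distance to $b_g$, so (21) gives

$$\Delta_{j+J}\le P_j+P_{j+J}+6\varepsilon(P_j+\Delta_j). \tag{25}$$

Between these updates $\Delta_j$ is constant.

*Closing the loop.* Let $q=(3/2)^{1/J}$ and fix $n$. Write $\bar P=\max_{j\le n}q^jP_j$, and define $\bar\Delta,\bar F,\bar w$ likewise. Since $q\le3/2$ and $q^{2J}=9/4$, the bounds (23)–(25) imply
$$\begin{aligned}
\bar\Delta&\le C(U_0+\bar P+\varepsilon\bar\Delta),\\
\bar F&\le U_0+\tfrac34\bar F+C(\bar P+\bar\Delta+\varepsilon\bar F),\\
\bar P&\le U_0+C\varepsilon(\bar P+\bar\Delta+\bar F)+\bar w.
\end{aligned}$$
For small $\varepsilon$, the first two lines give $\bar\Delta+\bar F\le C(U_0+\bar P)$. For a smaller absolute $\varepsilon$, the third then gives $\bar P\le C(U_0+\bar w)$. Hence
$$U_n\le C\Big(q^{-n}U_0+\max_{j\le n}q^{j-n}w_j\Big).$$

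By Definition 3 and the exact formulas for $\nu^+$ and $\zeta^+$, the value $U_0$ is at most a constant times the sum of the initial error and the first noise term. Lemma 1 bounds the error between updates, and (3) follows. Zero innovations produce no correction, so (20)–(21) is a fuser. ∎

*Remark 2.* If a controller needs a continuous estimate, each reset can be spread over the following scan, using the shortest rotation for attitude. The front end still receives the unsmoothed prediction. The smoothed output satisfies (3) with a larger $M$.

## IV. SCAN-MATCHING RESULTS

We now apply these results to registration against a closed map $\mathcal M\subset\mathbb R^3$. Scan $k$ hits points $m_i\in\mathcal M$ at times $s_i\in I_k$ and records the body-frame returns $X(s_i)^{-1}m_i$. The returns carry nonnegative weights $w_i$ that sum to one. Let $G_t=\hat X(t)X(t)^{-1}$, so that the deskewed points are $G_{s_i}m_i$. For a rigid motion $G$, the registration costs with and without residual distortion are
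$$f(G)^2=\sum_iw_i\operatorname{dist}(GG_{s_i}m_i,\mathcal M)^2,\qquad f_0(G)^2=\sum_iw_i\operatorname{dist}(Gm_i,\mathcal M)^2.$$

Assume that every scan has

- *range* $r$, meaning $|m_i-p(t)|\le r$ for $t\in I_k$;
- *time spread* $\sigma$, meaning $\sum_iw_i(s_i-t_k)^2\le\sigma^2$;
- *margin* $\lambda>0$, meaning $f_0(G)\ge\lambda\,d(GX(t_k),X(t_k))$ for all rigid motions $G$.

The margin is a global assumption. It says that an undistorted scan fits the map in only one pose, and does so nondegenerately. It allows spurious local minima and requires no correspondences. Put
$$\mu=\sqrt{1+r^2/\ell^2},\qquad\tau_0=\mu\sigma/\lambda.$$

**Proposition 1.** *Under these assumptions, let registration return $G$, and put $Y_k=G\hat X(t_k)$.*

*(a) Suppose $f(G)\le f(I)$, as for any descent method warm started at the prediction. Then $y_k=(Y_k-\hat X(t_k),f(G))$ satisfies (2) and has sensitivity $\tau_0$.*

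*(b) If $G$ minimizes $f$ globally, then $Y_k$ defines a pose front end of sensitivity $2\tau_0$.*

*Proof.* We have $G_tm_i=\hat p+E(m_i-p)$. Hence $|G_{t_k}m_i-m_i|\le\mu d_k$, and on $I_k$,
$$\big|\tfrac{d}{dt}G_tm_i\big|=|\nu+\dot E(m_i-p)|\le\mu\eta_k.$$
Distance to $\mathcal M$ is 1-Lipschitz, so $|f(G)-f_0(GG_{t_k})|\le\mu\sigma\eta_k$ for every $G$. The margin then gives

$$d(Y_k,X(t_k))\le f(G)/\lambda+\tau_0\eta_k. \tag{26}$$

The triangle inequality now gives (5). In case (a) we also have $f(G)\le f(I)\le\mu d_k+\mu\sigma\eta_k$, which with (26) and Lemma 1 gives (2). In case (b), $f(G)\le f(G_{t_k}^{-1})\le\mu\sigma\eta_k$, and (26) gives the claim. ∎

**Corollary 1.** *Suppose all scans have range $r$, time spread $\sigma$, and margin $\lambda$, and*
$$(\mu\sigma/\lambda+T)\,\Omega<1. \tag{27}$$
*Then one fuser is convergent in closed loop with every registration method as in Proposition 1(a), using one registration per scan.*

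*Proof.* Combine Proposition 1(a) with Theorem 2. ∎

For scale, a uniform 10 Hz sweep has $\sigma\approx0.029$ s. With $\lambda/\mu=0.1$, condition (27) becomes roughly $\Omega<2.6$ s$^{-1}$. The limit is thus comparable with the angular rates of up to 3.5 rad/s in the experiments of [2].

The front end in Theorem 3 was chosen adversarially. The next result shows that the same obstruction can be present in the sensor data, so tighter coupling cannot remove it.

**Proposition 2.** *For every $\Lambda>1$ there are parameter values with $(\mu\sigma/\lambda+T)\Omega<\Lambda$, a bounded map, and two motions with different accelerometer biases such that all scans satisfy the three assumptions above and the two motions have identical IMU signals and identical time-stamped returns. Hence the constant 1 in (27) cannot be increased for any estimator.*

The proof is in the Appendix.

## V. DISCUSSION

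Under the model of Section II, a fuser can converge in closed loop exactly when its front end uniformly reveals wrong predictions. For scan matching limited mainly by rotation, this is guaranteed roughly when the angle $\bar\omega\sigma$ turned during the time spread of a scan is smaller than the margin $\lambda$. Proposition 2 shows that no better constant is possible in terms of these quantities. The limit is a worst case, and a particular scene may allow faster motion.

Several questions remain open. The observer that attains the optimal constant is an existence construction. The inexpensive observer needs a pose front end, and we have not computed its constant $\varepsilon$ or tested it numerically. An efficient observer that reaches (12) would close this gap. The analysis also excludes IMU noise, bias drift, and maps built from past estimates. Such maps give the front end memory and add a second feedback loop.

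## APPENDIX

### Proof of Proposition 2

*Construction.* Take the spinning pair from Theorem 3 with $\bar\omega=V=1$, so that $p_1=0$ and $p_2=\varrho R(t)e_1$. Let $T=2\pi/n$ and $\sigma=T/4$. We first fix $\ell$, $B$, and $\epsilon\in(0,1)$, then take the integer $n$ large, and finally take $\varrho$ small.

Choose noncollinear points $a_1,a_2,a_3$ in a horizontal plane below the origin, such that the six distances among $0,a_1,a_2,a_3$ exceed 10 and differ pairwise by more than 10. Put $r=1+\max|a_j|$. For the first motion, scan $k$ consists of

- the two wall points $\pm R(s)(e_1+e_2)$ at each of the times $s=t_k\pm\sigma$, each with weight $(1-\epsilon)/4$;
- the three floor points $a_j$ at time $t_k$, each with weight $\epsilon/3$.

By periodicity, only finitely many distinct points occur. Let $\mathcal M$ consist of discs of radius $2\varrho$ centered at these points, with normal $R(s)e_2$ at wall points and normal $e_3$ at floor points. The displacement $\varrho R(s)e_1$ of the second motion is parallel to every disc observed at time $s$. The same body-frame returns therefore lie on $\mathcal M$ for both motions.

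It remains to bound the margin. For $G=(u,Q)$, write $\|G\|^2=|u|^2+\ell^2|Q-I|^2$. For both motions, $d(GX(t_k),X(t_k))=(1+O(\varrho))\|G\|$.

*Large displacements.* Let $\mathcal M_0$ be the union of $\{a_1,a_2,a_3\}$ and the closed ball of radius 2 about the origin. If all $Ga_j$ lie in $\mathcal M_0$, the choice of distances forces $Ga_j=a_j$, and hence $G=I$. The function $\max_j\operatorname{dist}(Ga_j,\mathcal M_0)$ also grows linearly near $I$ and at infinity. By compactness it is at least $c_1\|G\|$, with $c_1>0$ independent of $n$ and $\varrho$. For both motions, the floor returns alone give
$$f_0(G)\ge\sqrt{\epsilon/3}\,(c_1\|G\|-3\varrho).$$
If $\|G\|\ge6\varrho/c_1$ and $n$ is large, this is at least $\sigma\|G\|$.

*Small displacements.* If $\|G\|<6\varrho/c_1$ and $\varrho$ is small, each moved point is nearest to its own disc. Its distance to $\mathcal M$ is then at least its distance to the plane of that disc. Write $Q=\exp[\phi]_\times$ with $\phi$ small, and take components along the axes of $R(t_k)$. For both motions, as $\varrho\to0$,
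$$f_0(G)^2\ge(1-\epsilon)\big(u_1^2\sin^2\sigma+u_2^2\cos^2\sigma+\phi_3^2\big)+c_2\epsilon\big(u_3^2+\phi_1^2+\phi_2^2\big)-o(1)\|G\|^2.$$
Here $c_2>0$ depends only on the noncollinear points $a_j$. For large $n$, the first two terms sum to at least $(1-\epsilon)\sin^2\sigma\,\|G\|^2$.

*Conclusion.* For small $\varrho$, both motions therefore have margin $\lambda=(1-\epsilon)\sin\sigma$. As $n\to\infty$,
$$(\mu\sigma/\lambda+T)\Omega\to\mu\Omega/(1-\epsilon).$$
This limit is less than $\Lambda$ when $\ell$ is large and $B,\epsilon$ are small. ∎
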